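\documentclass{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\OU}{\mathcal O}
\newcommand{\n}{\mathbf n}
\newcommand{\pl}{\pi^\lambda}
\newcommand{\nl}{\nu^\lambda}
\newcommand{\W}{\mathsf W}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\mathtt P_{\K}}
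\newcommand{\logo}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resonant Kinetic Langevin Splitting Schemes\\ for Constrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-concave distribution on a convex body can be sampled by running the BAOAB or ABOBA splitting of the kinetic Langevin dynamics on a penalized potential. Chada and Yu proved that $\logo(\eps^{-4})$ steps give accuracy $\eps$ in $\W_1$, and $\logo(\eps^{-(7p+2)/(p+2)})$ steps in $\W_2$, where $p$ is the dimension. We show that the same algorithms, with the squared Euclidean distance penalty, need only $\logo(\eps^{-1})$ steps in $\W_1$ and in total variation, and $\logo(\eps^{-3/2})$ steps in $\W_2$. The bounds hold on every convex body, from a cold start, without strong convexity, and with constants polynomial in the dimension. They also hold for stochastic gradients with batch size one. The first bound uses resonant step sizes, at which a collision with a flat wall conserves energy exactly. A lower bound shows that the exponent is optimal for these schemes in total variation.

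\medskip\noindent
\textbf{Keywords}: Constrained sampling, Splitting schemes, Resonance, Hypocoercivity
\end{abstract}

\section{Introduction}

Probability distributions restricted to a convex set arise in Bayesian regression, in molecular simulation and in volume computation. Given a convex body $\K\subset\R^p$ and a potential $f$, the goal is to sample from
\[
\nu(dx)\propto e^{-f(x)}\mathbf 1_{\K}(x)\,dx .
\]
Penalty methods replace the constraint by a stiff wall of width $\lambda>0$. They work with
\begin{equation}\label{eq:U}
U(x)=f(x)+\ell(x),\qquad \ell(x)=\frac{\dist(x,\K)^2}{2\lambda^2},\qquad \nl\propto e^{-U},
\end{equation}
and discretize the kinetic Langevin dynamics with friction $\gamma$,
\[
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .
\]
Its invariant law is $\pl=\nl\otimes\mathcal N(0,I_p)\propto e^{-H}$, where $H(x,v)=U(x)+|v|^2/2$.

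\subsection{Splitting Schemes at a Stiff Wall}

The schemes in question are compositions of the maps
\begin{gather*}
\A_t(x,v)=(x+tv,v),\qquad \B_t(x,v)=(x,v-t\nabla U(x)),\\
\OU_t(x,v)=\big(x,e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\xi\big),\qquad \xi\sim\mathcal N(0,I_p).
\end{gather*}
Chada and Yu \cite{CY} analyse the BAOAB and ABOBA compositions with step size $h$, under the names CBAOAB and CABOBA. Their proof treats $U$ as a general strongly convex potential with smoothness constant of order $\lambda^{-2}$. This requires friction of order $1/\lambda$, and gives a mixing time of order $1/\lambda$ and a bias of order $h/\lambda^2$.

The stiff force, however, acts only during collisions with the wall. We use this to prove mixing in polylogarithmic time at unit friction, and an error of order $\lambda+h^2/\lambda^2$. The second term disappears when
\begin{equation}\label{eq:res}
h=2\lambda\sin\frac{\pi}{2k}\qquad\text{for an integer }k\geqslant2 .
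\end{equation}
We call these step sizes \emph{resonant}. Inside a flat wall, with $f=0$ and no friction, one step rotates the suitably scaled normal coordinates by the angle $\pi/k$. A collision then lasts exactly $k$ steps and reverses the normal velocity. For a general body the defect is controlled by the integrated mean curvature, which is finite even when $\K$ has corners.

\subsection{Other Related Works}

Penalized kinetic samplers were introduced in \cite{GHZ}. The best complexities we know for them under hard constraints are those of the randomized midpoint method CRKLMC \cite{YZY}, listed in Table~\ref{tab}. For overdamped dynamics, Salim and Richt\'arik \cite{SR} obtain $\logo(\eps^{-2})$ in $\W_2$ under a regularity condition on the density. Xin and Zhang \cite{XZ} obtain $\logo(\eps^{-1})$ when the nonsmooth term is globally Lipschitz, which excludes constraints. The integrators of \cite{LST} compute boundary reflections explicitly. Samplers with exact conditional or rejection steps, such as \cite{LV,KVZ}, depend polylogarithmically on $\eps$. Our comparison is with unadjusted schemes.

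In continuous time, mixing at a rate independent of the smoothness constant follows from space-time Poincar\'e inequalities \cite{AAMN,CLW}. Bou-Rabee \cite{BR} proved that splitting schemes do not inherit this acceleration uniformly over smooth strongly convex potentials and initial states. Our result shows that they do for the potentials \eqref{eq:U}, started at the centre of the body.

Several ideas in the proofs come from earlier work. The mixing argument follows the plan of \cite{AAMN,CLW}, and uses a one-shot coupling as in \cite{BE} and the weighted isoperimetry of \cite{LV}. The interpretation of the energy error as a log-likelihood ratio is due to \cite{Crooks,SCC}. For $k=2$, $f=0$ and $\gamma=0$, the resonant recursion is $x_{j+1}+x_{j-1}=2\proj(x_j)$, the elastic impact scheme of Paoli and Schatzman \cite{PS}. For a half-line it belongs to the family of piecewise linear maps in \cite{LR}, where the angles $\pi/k$ also play a special role.

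\subsection{Contributions}
\begin{itemize}
\item We prove that CBAOAB and CABOBA reach accuracy $\eps$ in $\W_1$ and total variation in $\logo(\eps^{-1})$ steps, and in $\W_2$ in $\logo(\eps^{-3/2})$ steps. Only the tuning differs from \cite{CY}. No regularity of $\partial\K$ is assumed.
\item We obtain the same bounds for SG-CBAOAB and SG-CABOBA with any batch size. The analysis of \cite{CY} needs batches of size $\eps^{-2}$.
\item We prove a lower bound of order $\eps^{-1}$ in total variation, for all frictions $\gamma\geqslant1$ and all $h\leqslant\min\{1,\lambda\}$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Reference}&$\TV$&$\W_1$&$\W_2$\\
\hline
CKLMC&\cite{YZY}&--&$4$&$7-6/p$\\
CRKLMC&\cite{YZY}&--&$8/3$&$5-14/(3p)$\\
CBAOAB, CABOBA&\cite{CY}&--&$4$&$(7p+2)/(p+2)$\\
SG-CBAOAB, SG-CABOBA&\cite{CY}&--&$6$&$(9p+6)/(p+2)$\\
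\hline
CBAOAB, CABOBA&Corollary~\ref{cor}&$\mathbf 1$&$\mathbf 1$&$\mathbf{3/2}$\\
SG-CBAOAB, SG-CABOBA&Corollary~\ref{cor}&$\mathbf 1$&$\mathbf 1$&$\mathbf{3/2}$\\
\hline
\end{tabular}
\caption{Exponent $\alpha$ such that $\logo(\eps^{-\alpha})$ gradient evaluations give accuracy $\eps$. Each element of a minibatch counts as one evaluation. The earlier bounds are for $p>2$.}
\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:back} gives the assumptions and the algorithms. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} lists open questions. The proofs are in Appendix~\ref{app}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\proj$ for the Euclidean projection onto $\K$, and $\W_q$ for the $q$-Wasserstein distance. For a signed measure $\mu$, $\|\mu\|_1$ is the total mass of $|\mu|$, and $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. The letter $C$ denotes universal constants. The symbol $\logo$ hides powers of $\log(1/\eps)$ and the dependence on $f$, $\K$ and $p$. Words in $\A,\B,\OU$ are applied from left to right, and
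\[
s:=h/2,\qquad \delta:=h/\lambda .
\]

\section{Background Material \& Algorithms}\label{sec:back}

\begin{assumption}\label{asm:K}
The set $\K$ is convex and compact. It contains the ball of radius $r>0$ and is contained in the ball of radius $R$, both centred at the origin.
\end{assumption}

\begin{assumption}\label{asm:f}
The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $|\nabla f(0)|\leqslant L$.
\end{assumption}

These conditions follow from those of \cite{CY}, where $f$ is also strongly convex and minimized at the origin. We measure the size of the problem by
\[
\Lambda_0:=2+p+R+r^{-1}+L,\qquad \Lambda:=\Lambda_0+\log(1/h),\qquad h\in(0,1).
\]

\subsection{Constrained Splitting Schemes}

An iteration of CBAOAB is $\B_s\A_s\OU_h\A_s\B_s$, and an iteration of CABOBA is $\A_s\B_s\OU_h\B_s\A_s$. As in \cite{CY}, both start from $\vartheta_0=0$ and $v_0\sim\mathcal N(0,I_p)$. We denote by $\nu_n$ the law of the position $\vartheta_n$ after $n$ iterations.

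To treat the schemes together, define a \emph{step} to be the six substeps
\begin{equation}\label{eq:step}
\A_s\B_s\OU_b\B_s\A_s\OU_a,\qquad (a,b)=\begin{cases}(h,0)&\text{for CBAOAB},\\(0,h)&\text{for CABOBA}.\end{cases}
\end{equation}
Let $Z_1$ be the state after the initial $\B_s\A_s\OU_h$ for CBAOAB, and after the first iteration for CABOBA. Obtain $Z_{j+1}$ from $Z_j$ by one step. Then $\vartheta_n=\mathsf o(Z_n)$, where $\mathsf o(y,v)=y+sv$ for CBAOAB and $\mathsf o(y,v)=y$ for CABOBA.

\subsection{Extension to Stochastic Gradients}

In SG-CBAOAB and SG-CABOBA, both kicks of a step use $\mathcal G(\cdot,\omega)+\nabla\ell$ in place of $\nabla U$. An independent copy of $\omega$ is drawn for $Z_1$ and for each later step. These are the algorithms of \cite{CY}.

\begin{assumption}\label{asm:sg}
For every $x$, $\E\,\mathcal G(x,\omega)=\nabla f(x)$. For every $\omega$, the map $\mathcal G(\cdot,\omega)$ is $L$-Lipschitz and $|\mathcal G(0,\omega)|\leqslant L$.
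\end{assumption}

This covers minibatches of any size from a finite sum of smooth functions. In contrast to \cite{CY}, it asks for Lipschitz estimators, but allows the noise to be nonzero at the origin. Full gradients are the case $\mathcal G=\nabla f$. We write $P$ for the Markov kernel of one step, averaged over $\omega$.

\subsection{Approximation Error}

The rate for $\W_2(\nu,\nl)$ used in \cite{CY} is $\lambda^{1/2+1/p}$. We need the following auxiliary estimate instead.

\begin{proposition}\label{prop:approx}
Under Assumptions~\ref{asm:K} and \ref{asm:f}, if $\lambda\leqslant\Lambda_0^{-C}$ then $\TV(\nu,\nl)+\W_2(\nu,\nl)\leqslant\Lambda_0^C\lambda$.
\end{proposition}

\section{Main Results}\label{sec:main}

Except in Theorem~\ref{thm:lower}, we impose Assumptions~\ref{asm:K}--\ref{asm:sg} and
\begin{equation}\label{eq:standing}
\gamma=1,\qquad T:=nh\geqslant\Lambda^{C_\star},\qquad \lambda+\frac h\lambda\leqslant T^{-C_\star},
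\end{equation}
where $C_\star$ is a sufficiently large universal constant. The constants $C$ do not depend on $C_\star$. Any other fixed friction reduces to $\gamma=1$ by rescaling space and time.

\subsection{Preliminaries: energy error, mixing and bias}

A \emph{run} is a string of consecutive substeps in the periodic repetition of \eqref{eq:step}. Its \emph{work} $W$ is the sum of the changes of $H$ over its $\A$ and $\B$ substeps. A single substep can do work of order $\delta$. The first proposition shows that a whole trajectory does little more.

\begin{proposition}\label{prop:work}
For a run of at most $6n$ substeps started from $\pl$, we have $|W|\leqslant T^C(\lambda+\delta)$ with probability at least $1-e^{-T}$.
\end{proposition}

This replaces invariance of $\pl$ in a hypocoercivity argument, which shows that the chain forgets its cold start.

\begin{proposition}\label{prop:mix}
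$\|\Law(Z_n)-\pl P^{n-1}\|_1\leqslant h^{30}$.
\end{proposition}

It remains to see how far the chain drifts when started from $\pl$.

\begin{proposition}\label{prop:bias}
(a) If $h$ is resonant, then $\|\pl P^{n-1}-\pl\|_1\leqslant T^C\lambda$.

(b) For every $h$, there is a probability density $\Gamma\leqslant3$ with respect to $\pl$ such that
\[
\|\pl P^{n-1}-\Gamma\pl\|_1\leqslant2e^{-T},\qquad \|\Gamma-1\|_{L^2(\pl)}\leqslant T^C\big(\delta^2+\delta\sqrt\lambda\big).
\]
\end{proposition}

\subsection{Convergence Analysis of CBAOAB, CABOBA and their SG Versions}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:K}--\ref{asm:sg} and \eqref{eq:standing}, each of CBAOAB, CABOBA, SG-CBAOAB and SG-CABOBA satisfies the following.
\begin{itemize}
\item[(a)] If $h$ satisfies \eqref{eq:res}, then
\[
\TV(\nu_n,\nu)+\W_1(\nu_n,\nu)\leqslant T^{C_\star}\lambda .
\]
\item[(b)] Whether or not $h$ is resonant,
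\[
\W_2(\nu_n,\nu)\leqslant T^{C_\star}\Big(\lambda+\frac{h^2}{\lambda^2}\Big).
\]
\end{itemize}
\end{theorem}

The time $T$ can be taken polylogarithmic in $1/h$, which gives the complexity bounds.

\begin{corollary}\label{cor}
Let $\eps\in(0,1)$ and $T_0=(\Lambda_0+\log(1/\eps))^{C'}$, with $C'$ a large universal constant. Set $\gamma=1$ and $\lambda=\eps T_0^{-6C_\star}$, and take any $n$ with $T_0\leqslant nh\leqslant T_0^2$.
\begin{itemize}
\item[(a)] If $h$ is given by \eqref{eq:res} with $k=\lceil T_0^{3C_\star}\rceil$, then $\TV(\nu_n,\nu)+\W_1(\nu_n,\nu)\leqslant\eps$. Thus $n=\logo(\eps^{-1})$ suffices.
\item[(b)] If $h=\lambda^{3/2}$, then $\W_2(\nu_n,\nu)\leqslant\eps$. Thus $n=\logo(\eps^{-3/2})$ suffices.
\end{itemize}
The hidden factors are polynomial in $p$, $R$, $1/r$, $L$ and $\log(1/\eps)$.
\end{corollary}

\begin{remark}
The results of \cite{CY} hold for all $n$, have explicit numerical constants, and also allow Bregman and Gauge penalties. Theorem~\ref{thm:main} concerns the Euclidean penalty and the finite horizons in \eqref{eq:standing}, and we have not tracked the degree of the polynomial. On the other hand, the constant $C(p,q)$ in \cite{CY} grows exponentially with $p$ and with the oscillation of $f$.
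\end{remark}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
Let $f=0$ and $\K=[-1,1]^p$. For all $\gamma\geqslant1$, $0<h\leqslant\min\{1,\lambda\}$ and $n\geqslant1$, both CBAOAB and CABOBA satisfy
\[
\max_{n\leqslant j\leqslant2049n}\TV(\nu_j,\nu)\geqslant\frac{10^{-5}}{n}.
\]
\end{theorem}

Corollary~\ref{cor}(a) gives accuracy $\eps$ throughout such a window with $n=\logo(\eps^{-1})$. Its total variation exponent is therefore optimal over this range of parameters, which includes the tuning of \cite{CY}.

\section{Conclusion}\label{sec:conc}

At unit friction and a resonant step size, the penalized BAOAB and ABOBA schemes can take steps within a polylogarithmic factor of the wall width, and their error is of the same order as that width. Three questions remain.
\begin{itemize}
\item We do not know whether $\logo(\eps^{-1})$ steps suffice in $\W_2$. Our lower bound is for total variation only.
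\item The polynomial dependence on the dimension is far from optimized.
\item For Bregman and Gauge penalties the normal stiffness varies along $\partial\K$, so in general no single step size is resonant.
\end{itemize}

\appendix
\section{Proofs of Theorems}\label{app}

We normalize $f(0)=0$. In this appendix, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\leqslant T^CY$. This absorbs all polynomials in $\Lambda$. Since $C_\star$ is chosen last, every quantity $O(\lambda+\delta)$ below is at most $1/T$, and every quantity $\Lambda^C$ is at most $T$. We also use $h\leqslant\lambda$, $\sqrt h\leqslant\lambda+\delta$, $n\leqslant h^{-2}$ and $e^{-T}\leqslant h^{100}$.

\subsection{Auxiliary results}

Let $\varrho(x)=\dist(x,\K)$. Put $\n(x)=(x-\proj x)/\varrho(x)$ outside $\K$ and $\n=0$ on $\K$. Then $\n$ is a subgradient of the convex function $\varrho$, and $\nabla\ell=\varrho\,\n/\lambda^2$. Outside $\K$, the field $\n$ is locally Lipschitz and $\ip{x}{\n(x)}\geqslant r$.

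The \emph{size} of a state $z=(y,v)$ is $[z]=|v|+\varrho(y)/\lambda$. With $x=y+sv$, define
\[
\kappa(z)=\ip{\n(x)-\n(y)}{v}\geqslant0,\qquad \kappa^{\rm out}(z)=\kappa(z)\,\mathbf 1\{\text{the segment from $y$ to $x$ misses }\K\}.
\]
The divergences $D(x,y)=\varrho(x)-\varrho(y)-\ip{\n(y)}{x-y}$ and $D(y,x)$ are nonnegative and sum to $s\kappa(z)$. Hence
\begin{equation}\label{eq:breg}
0\leqslant D(x,y)\leqslant s\kappa(z),\qquad 0\leqslant D(y,x)\leqslant s\kappa(z).
\end{equation}

\begin{lemma}\label{lem:geo}
(i) If $\lambda\leqslant\Lambda_0^{-C}$, then
\[
\int_{\K^c}e^{-f-\varrho^2/(8\lambda^2)}\leqslant\Lambda_0^C\lambda\int_\K e^{-f},\qquad \int\dist(x,\K^c)\,d\nl\geqslant\Lambda_0^{-C}.
\]
In particular $\nl(\varrho>t\lambda)\leqslant\Lambda_0^C\lambda e^{-t^2/4}$ for $t\geqslant0$.

(ii) If $1\leqslant V\lesssim1$, then $\int_{[z]\leqslant V}\kappa^{\rm out}\,d\pl\lesssim h\lambda$.
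\end{lemma}

\begin{proof}
(i) Let $G=p+RL(1+R)$. For $x\in\K$ and $c\geqslant1$, convexity gives $f(cx)\geqslant f(x)-(c-1)RL(1+R)$. So $\int_{cS}e^{-f}\leqslant e^{(c-1)G}\int_Se^{-f}$ for $S\subset\K$. Since $\{\varrho\leqslant t\}\subset(1+t/r)\K$,
\begin{equation}\label{eq:layer}
\int_{0<\varrho\leqslant t}e^{-f}\leqslant(e^{Gt/r}-1)\int_\K e^{-f}.
\end{equation}
Integrating against $-d(e^{-t^2/(8\lambda^2)})$ gives the first claim. For $c=1+1/G$ we get $\nu(\K/c)\geqslant e^{-1}$, and $\K/c$ is at distance at least $(1-1/c)r$ from $\K^c$. As $\nl(\K)\geqslant1/2$, the second claim follows.

(ii) We use the vector field behind Minkowski's formula, $Y(x)=\ip{x}{\n}\n-x$ on $\K^c$. It is orthogonal to $\n$. Since $(\nabla^2\varrho)\n=0$, we have $\operatorname{div}Y=\ip x\n\Delta\varrho+1-p$ almost everywhere. Integrate $\operatorname{div}(\chi(\varrho)e^{-f}Y)$ for $0\leqslant\chi\in C_c^1(0,\infty)$, and let $\chi$ increase to $\mathbf 1_{(0,t)}$. This gives
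\begin{equation}\label{eq:mink}
r\int_{0<\varrho<t}\Delta\varrho\,e^{-f}\leqslant\int_{0<\varrho<t}(p+|x||\nabla f|)\,e^{-f}.
\end{equation}
For almost every $(y,v)$ whose segment misses $\K$,
\[
\kappa(y,v)=\int_0^s\nabla^2\varrho(y+uv)[v,v]\,du\leqslant|v|^2\int_0^s\Delta\varrho(y+uv)\,du .
\]
If also $[z]\leqslant V$, then $0<\varrho(y+uv)<2\lambda V$ and $e^{-U(y)}\leqslant2e^{-f(y+uv)}$. Change variables to $y+uv$, and apply \eqref{eq:mink} and \eqref{eq:layer} with $t=2\lambda V$.
\end{proof}

We use three known inequalities.
\begin{itemize}
\item A log-concave probability $\mu$ satisfies $\Var_\mu\phi\leqslant C\mu(|x|^2)\,\mu(|\nabla\phi|^2)$ \cite{Bobkov}. By Lemma~\ref{lem:geo}(i), the Poincar\'e constant of $\nl$ is at most $\Lambda_0^C$.
\item For probabilities $\mu,\mu'$, by \cite[Theorem 1]{Peyre},
\begin{equation}\label{eq:peyre}
\W_2(\mu,\mu')\leqslant2\sup\{|\mu(\phi)-\mu'(\phi)|:\ \mu(|\nabla\phi|^2)\leqslant1\}.
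\end{equation}
\item Let $\mu$ be a log-concave probability on a convex body $\K'$, partitioned into measurable sets $S_1,S_2,S_3$. If $u',u,v,v'$ lie in this order on a chord with endpoints $u',v'$, put $d_{\K'}(u,v)=\frac{|u-v||u'-v'|}{|u'-u||v-v'|}$. Suppose $0\leqslant w(x)\leqslant\frac13\min\{1,d_{\K'}(u,v)\}$ for all $u\in S_1$, $v\in S_2$ and all $x$ on their chord. Then, by \cite[Theorem 2.1]{LV},
\begin{equation}\label{eq:LV}
\mu(S_3)\geqslant\mu(w)\min\{\mu(S_1),\mu(S_2)\}.
\end{equation}
\end{itemize}

Finally, define $\theta\in(0,\pi)$ by $\sin(\theta/2)=s/\lambda$, and put $\mathsf c=\cos(\theta/2)$. The harmonic half step $x=y+sv$, $u=v-sx/\lambda^2$ is a rotation by $\theta/2$:
\begin{equation}\label{eq:rot}
\begin{pmatrix}u/\mathsf c\\x/\lambda\end{pmatrix}=\begin{pmatrix}\mathsf c&-s/\lambda\\s/\lambda&\mathsf c\end{pmatrix}\begin{pmatrix}v\\y/(\mathsf c\lambda)\end{pmatrix}.
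\end{equation}
For the next half step, $w=u-sx/\lambda^2$ and $y'=x+sw$, the same matrix maps $(u/\mathsf c,x/\lambda)$ to $(w,y'/(\mathsf c\lambda))$.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Since $\nu$ is $\nl$ conditioned on $\K$, we have $\TV(\nu,\nl)=\nl(\K^c)\leqslant\Lambda_0^C\lambda$. Let $\nl(\phi)=0$ and $\nl(|\nabla\phi|^2)\leqslant1$. Then $|\nu(\phi)|\leqslant2\nl(|\phi|\mathbf 1_{\K^c})$. Put $\psi(t)=\int_t^\infty e^{-u^2/(2\lambda^2)}du\leqslant2\lambda e^{-t^2/(2\lambda^2)}$. Integrating $\operatorname{div}(|\phi|\psi(\varrho)e^{-f}x)$ gives
\[
r\,\nl(|\phi|\mathbf 1_{\K^c})\leqslant2\lambda\,\nl\big((p+|x||\nabla f|)|\phi|+|x||\nabla\phi|\big)\leqslant\Lambda_0^C\lambda,
\]
by the Cauchy--Schwarz and Poincar\'e inequalities. Now apply \eqref{eq:peyre}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:work}}

We prove a more precise statement.

\begin{lemma}\label{lem:work}
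Consider a run of at most $6n$ substeps with initial state $Z_0\sim\pl$. There is an event $\mathcal E$ of probability at least $1-e^{-T}$ on which every state has size $O(1)$ and every initial segment has work $O(\delta+\sqrt h)$.

Suppose the run consists of complete steps, up to an $\OU$ substep at either end. Let $\mathcal C$ be the sum of $\kappa^{\rm out}$ over the states preceding its $\A$ substeps. Then there is a random variable $\mathcal M$, with $|\mathcal M|\lesssim1$ surely and $\E[\mathcal M\mid Z_0]=0$, such that on $\mathcal E$
\begin{equation}\label{eq:W}
W=\mathcal M+O(h+\delta^2+\delta\,\mathcal C),\qquad \mathcal C\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Localization.} Since $f(x)\geqslant-L|x|$ and $\lambda L\leqslant1$,
\[
H\geqslant\tfrac12|v|^2+\varrho^2/(4\lambda^2)-LR-1 .
\]
So states of energy $O(1)$ have size $O(1)$. The change $\Delta H$ in a substep $\OU_t$ satisfies $\E[e^{\Delta H}\mid v]=e^{pt}$, by a Gaussian integral. Hence each of the following fails with probability at most $2e^{-2T}$, by Lemma~\ref{lem:geo}(i), Gaussian tails and Doob's inequality:
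\begin{itemize}
\item $H(Z_0)\leqslant E_0$, for a suitable $E_0\lesssim1$;
\item all Gaussian vectors $\xi$ of the run have norm at most $T^2$;
\item the accumulated change of $H$ over the $\OU$ substeps never exceeds $E_1:=p(T+1)+2T$.
\end{itemize}
Stop the run at the first state with $H>E_0+E_1+1$. Earlier states have size $O(1)$, and on these events so does the stopped state. Each $\A$ or $\B$ substep of the stopped run then does work $O(\delta)$.

\emph{Step 2: Martingales.} Consider the complete steps in an initial segment of the stopped run. Their positions form a polygon $q_0,\dots,q_I$ with $q_{i+1}=q_i+s\mathsf v_i$, and the kicks occur at odd $i$. Write $\n_i=\n(q_i)$ and $\kappa_i=\kappa(q_i,\mathsf v_i)$. For odd $i$, let $\mathbf e_i=\mathcal G(q_i,\omega)-\nabla f(q_i)$. For $0<i<I$,
\begin{equation}\label{eq:dv}
\mathsf v_i-\mathsf v_{i-1}=-J_i\n_i+\zeta_i+O(h).
\end{equation}
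Here $J_i=s(1+e^{-b})\varrho(q_i)/\lambda^2\geqslant0$ for odd $i$, and $J_i=0$ for even $i$. The noise $\zeta_i$ comes from the $\OU$ substep at $q_i$. It is centred Gaussian with covariance at most $2hI_p$.

Consider the four sums $\sum\ip{\alpha_i}{\zeta_i}$ with $\alpha_i=q_i$, with $\alpha_i=\n_i$, and, over odd $i$ only, with $\alpha_i=\ip{\n_i}{\mathsf v_{i-1}}\n_i$ and with $\alpha_i=\mathbf e_i$. Consider also
\[
\mathcal M=-h\sum_{i\text{ odd}}\ip{\mathbf e_i}{\mathsf v_{i-1}} .
\]
Terms arising after the stopping time are set to zero. Each $\alpha_i$ is $O(1)$ and is determined before $\zeta_i$ is drawn. The terms of $\mathcal M$ are conditionally centred and $O(h)$. By the exponential maximal inequality, the partial sums are $O(1)$ for the first four martingales and $O(\sqrt h)$ for $\mathcal M$, each with failure probability at most $2e^{-2T}$. Let $\mathcal E$ be the intersection of all eight events. We now work on $\mathcal E$.

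\emph{Step 3: Total impulse and total turning.} For any vectors $\alpha_i$,
\[
\sum_{i=0}^{I-1}\ip{\alpha_{i+1}-\alpha_i}{\mathsf v_i}=\ip{\alpha_I}{\mathsf v_{I-1}}-\ip{\alpha_0}{\mathsf v_0}-\sum_{i=1}^{I-1}\ip{\alpha_i}{\mathsf v_i-\mathsf v_{i-1}} .
\]
With $\alpha_i=q_i$ and \eqref{eq:dv}, this gives $\sum J_i\ip{q_i}{\n_i}=s\sum|\mathsf v_i|^2+O(1)=O(1)$. With $\alpha_i=\n_i$ it gives $\sum\kappa_i=\sum J_i+O(1)$. As $\ip{q_i}{\n_i}\geqslant r$ whenever $J_i>0$,
\begin{equation}\label{eq:turn}
\sum_iJ_i+\sum_i\kappa_i\lesssim1 .
\end{equation}

\emph{Step 4: Work of a step.} Fix an odd $i$. Write $(y,x,y')=(q_{i-1},q_i,q_{i+1})$, $(v,w)=(\mathsf v_{i-1},\mathsf v_i)$ and $F=\nabla U(x)+\mathbf e_i$. The two kicks change the kinetic energy by $-s\ip Fv+\frac{s^2}2|F|^2$ and $-s\ip Fw-\frac{s^2}2|F|^2$. So the work of the step is
\[
U(y')-U(y)-\ip{F}{y'-y}.
\]
The contribution of $f$ is $O(h^2)$. The contribution of $\mathbf e_i$ is $-h\ip{\mathbf e_i}v-s\ip{\mathbf e_i}{w-v}$, which sums to $\mathcal M+O(h)$ by Steps 2 and 3. Expanding the squares, the contribution of $\ell$ is
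\begin{equation}\label{eq:pen}
\frac{(\varrho(y')-\varrho(x))^2-(\varrho(x)-\varrho(y))^2}{2\lambda^2}+\frac{\varrho(x)}{\lambda^2}\big(D(y',x)-D(y,x)\big).
\end{equation}
We have $\varrho(y')-\varrho(x)=s\ip{\n_i}w+D(y',x)$ and $\varrho(x)-\varrho(y)=s\ip{\n_i}v-D(y,x)$. By \eqref{eq:breg} and \eqref{eq:dv}, the first numerator in \eqref{eq:pen} equals
\[
s^2\Big(2\ip{\n_i}v\ip{\n_i}{\zeta_i}+O(J_i+h+\kappa_{i-1}+\kappa_i)\Big).
\]
These terms therefore sum to $O(\delta^2)$. In the second term of \eqref{eq:pen}, $\varrho(x)\lesssim\lambda$ always, and $\varrho(x)\lesssim h$ if the segment concerned meets $\K$. By \eqref{eq:breg} and \eqref{eq:turn}, these terms sum to $O(\delta^2+\delta\,\mathcal C)$, with $\mathcal C\leqslant\sum\kappa_i\lesssim1$.

This proves \eqref{eq:W} up to the stopping time. An initial segment has at most ten substeps outside its complete steps, so its work is $O(\delta+\sqrt h)$, which is less than $1$. Thus $H\leqslant E_0+E_1+1$ throughout, and on $\mathcal E$ the run is never stopped.
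\end{proof}

We apply the lemma through the fluctuation relation of \cite{Crooks,SCC}. Let $\mathcal R(x,v)=(x,-v)$ and fix all the $\omega$'s. Each $\A$ or $\B$ substep $\Phi$ preserves volume and satisfies $\Phi^{-1}=\mathcal R\Phi\mathcal R$. So if $z\sim\pl$, weighting by $e^{-(H(\Phi z)-H(z))}$ gives $\Phi z$ the law $\pl$. Each $\OU$ substep is reversible for $\pl$ and commutes with $\mathcal R$ in law. By induction, a run from $\pl$ weighted by $e^{-W}$, read backwards with velocities flipped, has the law of the reversed run from $\pl$. Hence, for $\psi\geqslant0$,
\begin{equation}\label{eq:crooks}
\E\big[e^{-W}\psi(Z,W)\big]=\E\big[\psi(\mathcal R\hat Z_0,-\hat W)\big].
\end{equation}
Here $Z$ is the final state, and $\hat Z_0\sim\pl$ and $\hat W$ are the initial state and the work of the reversed run. The periodic word \eqref{eq:step} is symmetric, so the reversed run is again a run and Lemma~\ref{lem:work} applies to it.

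\subsection{Proof of Proposition~\ref{prop:mix}}

We condition on the $\omega$'s, so that the chain is Markov at every substep. Let $N=\lfloor1/h\rfloor$, let $\mathcal J$ be the set of powers of two in $[1,N]$, and put $\mathsf d(x)=\max\{\lambda,\dist(x,\K^c)\}$. Note that $|\mathcal J|\leqslant2\Lambda$.

\begin{lemma}\label{lem:overlap}
Start a run just after an $\OU_h$ substep from $(x,V)$, with $V\sim\mathcal N(0,I_p)$. Let $m_{x,j}$ be the law of its position at the $j$-th later $\OU_h$ substep. There is $\alpha\in[\Lambda^{-C},1]$ such that for every $x$ some $j\in\mathcal J$ satisfies
\[
\TV(m_{x,j},m_{x',j})\leqslant\tfrac12\qquad\text{whenever }|x-x'|\leqslant\alpha\,\mathsf d(x).
\]
\end{lemma}

\begin{proof}
Let $t=jh\leqslant1$. Suppose first that the forces $F_l$ used in the kicks are $M$-Lipschitz, with $Mt^2$ small, and condition on the noise. Every position of the run has the form
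\begin{equation}\label{eq:pos}
x+\mathsf aV+\zeta-\sum_lc_lF_l(q_l),\qquad 0\leqslant\mathsf a\leqslant t,\quad c_l\geqslant0,\quad\sum_lc_l\leqslant t^2 .
\end{equation}
The sum is over earlier kicks, and $\zeta$ depends only on the noise. So changes $\Delta x,\Delta V$ of the initial state move all positions by at most $2(|\Delta x|+t|\Delta V|)$, and move the sum by at most $Mt^2$ times this. For the final position $X(x,V)$ we have $\mathsf a=h\sum_{i<j}e^{-ih}\geqslant t/2$.

By the contraction principle, $X(x',V+\phi(V))=X(x,V)$ has a unique solution $\phi(V)$, with $|\phi|\leqslant C|x-x'|/t$ and $\operatorname{Lip}\phi\leqslant CMt^2\leqslant\frac12$. By a change of variables and Gaussian integration by parts, the relative entropy of $V$ with respect to $(\mathrm{id}+\phi)^{-1}(V)$ is
\[
\E\big[\tfrac12|\phi|^2+\operatorname{tr}\nabla\phi-\log\det(I+\nabla\phi)\big]\leqslant\tfrac12\sup|\phi|^2+p\,(\operatorname{Lip}\phi)^2 .
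\]
Pinsker's inequality gives $\TV(m_{x,j},m_{x',j})\leqslant C(|x-x'|/t+\sqrt p\,Mt^2)$.

Choose $j\in\mathcal J$ with $\frac12\Lambda^{-C_0}\mathsf d(x)\leqslant t\leqslant\Lambda^{-C_0}\mathsf d(x)$, for a large universal $C_0$. This is possible because $\delta\leqslant\Lambda^{-C_0}$. Take $\alpha=\Lambda^{-2C_0}$. If $\mathsf d(x)=\lambda$, the bound with $M=2\lambda^{-2}$ finishes the proof.

Otherwise, remove the penalty from the forces. With $M=L$, the modified laws are within $1/4$ in total variation. By \eqref{eq:pos}, the expected maximal displacement of each modified run is at most $\Lambda^Ct$, with $C$ independent of $C_0$. So, for $C_0$ large, each stays in $\K$ and agrees with the true run with probability at least $7/8$.
\end{proof}

\begin{lemma}\label{lem:poinc}
Let $|F|\leqslant2$ and let $\sigma\geqslant0$ be bounded. Suppose $|F(x)-F(x')|\leqslant\sigma(x)+\sigma(x')$ whenever $|x-x'|\leqslant\alpha\,\mathsf d(x)$. For $4\leqslant Q\leqslant1/\lambda$ there is $c\in[-2,2]$ with
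\[
\nl\big((F-c)^2\big)\leqslant(\Lambda Q)^C\nl(\sigma^2)+16e^{-Q}.
\]
\end{lemma}

\begin{proof}
Let $\K'=\{\varrho\leqslant Q\lambda\}$ and let $\mu$ be $\nl$ conditioned on $\K'$. The complement of $\K'$ has mass at most $e^{-Q}$. The function $\mathsf d'=\dist(\cdot,\partial\K')$ is concave on $\K'$, and $\mathsf d'\leqslant\dist(\cdot,\K^c)+Q\lambda\leqslant2Q\,\mathsf d$. Put $\alpha'=\alpha/(2Q)$ and $R'=2R+2\geqslant\operatorname{diam}\K'$.

For $t\in\R$, partition $\K'$ into $S_1=\{F-\sigma>t\}$, $S_2=\{F+\sigma<t\}$ and $S_3=\{|F-t|\leqslant\sigma\}$. If $u\in S_1$ and $v\in S_2$, then $|u-v|>\alpha'\max\{\mathsf d'(u),\mathsf d'(v)\}$. On their chord, for $x$ between $u$ and $v'$, concavity gives $\mathsf d'(u)\geqslant|u'-u|\,\mathsf d'(x)/R'$. Hence
\[
d_{\K'}(u,v)\geqslant\frac{|u-v|}{|u'-u|}\geqslant\frac{\alpha'\mathsf d'(x)}{R'} .
\]
The case of $x$ between $u'$ and $v$ is symmetric. So \eqref{eq:LV} applies with $w=\alpha'\mathsf d'/(3R')$. With Lemma~\ref{lem:geo}(i), it gives
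\[
\min\{\mu(F>t),\mu(F\leqslant t)\}\leqslant A_0\,\mu(|F-t|\leqslant\sigma),\qquad A_0=1+1/\mu(w)\leqslant(\Lambda Q)^C.
\]
Let $c$ be a median of $F$ under $\mu$, and integrate against $2|t-c|\,dt$. This yields $\mu((F-c)^2)\leqslant4A_0\,\mu(\sigma|F-c|+\sigma^2)$, and therefore $\mu((F-c)^2)\leqslant CA_0^2\mu(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
\emph{Step 1: Initial law.} After the first $\OU_h$ substep, the position is a translate of $sv_0$. Given the position, the velocity is Gaussian with covariance $(1-e^{-2h})I_p$. The other substeps preserve volume, so $Z_1$ has Lebesgue density at most $h^{-2p}$. Outside an event of probability $h^{40}$, both Gaussian vectors have norm at most $10\Lambda$. Then the positions lie in $\K$ and $H(Z_1)\leqslant\Lambda^C$. Also $\log\int e^{-H}\leqslant\Lambda^C$. Hence $\Law(Z_1)$ is at most $\beta\pl$ plus a measure of mass $h^{40}$, where $0\leqslant\log\beta\leqslant\Lambda^C$. Set $Q=2\log\beta+100\Lambda$.

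\emph{Step 2: Approximate stationarity.} Consider all runs contained in the steps from $Z_1$ to $Z_n$, and their reversals, each started from $\pl$. Let $\tau$ be the sum of their probabilities of $\{|W|>1/T\}$, given the $\omega$'s. Proposition~\ref{prop:work} gives $\E\tau\leqslant72n^2e^{-T}$. By \eqref{eq:crooks}, the final state $Z$ of any such run satisfies, for bounded $\psi\geqslant0$,
\begin{equation}\label{eq:comp}
\E\psi(Z)\leqslant e^{1/T}\pl(\psi)+\tau\sup\psi,\qquad \pl(\psi)\leqslant e^{1/T}\E\psi(Z)+\tau\sup\psi .
\end{equation}

\emph{Step 3: Dissipation in the velocity.} Take a block of $2N$ steps, with initial state $Y_0\sim\pl$ and final state $Y$. Let $Y_i=(X_i,V_i)$ be the state just after its $i$-th $\OU_h$ substep. Fix $g$ with $|g|\leqslant2$ and $\pl(g)=0$. Put
\[
g_i(z)=\E[g(Y)\mid Y_i=z],\qquad F_i(x)=\int g_i(x,v)\,\mathcal N(0,I_p)(dv).
\]
The conditional expectations of $g(Y)$ along the substeps form a martingale. By \eqref{eq:comp}, the sum of its mean square increments is
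\begin{equation}\label{eq:D}
\mathsf D:=\E g(Y)^2-\pl(g_0^2)\leqslant e^{1/T}\Var g-\Var g_0+4\tau .
\end{equation}
Here and below, variances and norms of functions refer to $\pl$. The increment at the $i$-th $\OU_h$ substep has conditional variance $\OU_h(g_i^2)-(\OU_hg_i)^2$, where $\OU_h$ also denotes the Markov operator. Its integral against $\pl$ is at least $(1-e^{-2h})\|g_i-F_i\|_2^2$, by the spectral gap of the Ornstein--Uhlenbeck semigroup. Put $a_i=\E(g_i(Y_i)-F_i(X_i))^2$ and $\mathsf D'=\mathsf D+N\tau$. Two applications of \eqref{eq:comp} give $h\sum_{i=1}^{2N}a_i\leqslant C\mathsf D'$. By averaging, some $i\in\{1,\dots,N\}$ satisfies
\[
a_i+\sum_{j\in\mathcal J}a_{i+j}\leqslant C\Lambda\mathsf D' .
\]

\emph{Step 4: Transfer to the position.} For this $i$, define
\[
\sigma(x)^2=2\sum_{j\in\mathcal J}\int\E\big[(F_{i+j}(X_{i+j})-F_i(x))^2\,\big|\,Y_i=(x,v)\big]\,\mathcal N(0,I_p)(dv).
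\]
Since $\E(F_{i+j}(X_{i+j})-F_i(X_i))^2\leqslant3(a_{i+j}+\mathsf D+a_i)$, \eqref{eq:comp} gives $\nl(\sigma^2)\leqslant\Lambda^C\mathsf D'$.

If $|x-x'|\leqslant\alpha\,\mathsf d(x)$, the two laws in Lemma~\ref{lem:overlap} have a common part of mass at least $1/2$. The triangle inequality in $L^2$ of that part gives $|F_i(x)-F_i(x')|\leqslant\sigma(x)+\sigma(x')$. So Lemma~\ref{lem:poinc} applies to $F_i$. With \eqref{eq:comp}, it gives
\[
\Var g_0\leqslant\E(g_0(Y_0)-c)^2\leqslant3\big(\mathsf D+a_i+\E(F_i(X_i)-c)^2\big)\leqslant A(\mathsf D'+e^{-Q}),
\]
where $1\leqslant A\leqslant\Lambda^C$. Neither $A$ nor $Q$ depends on $T$, so \eqref{eq:standing} ensures $T\geqslant16AQ$. Inserting \eqref{eq:D} and using $A/(1+A)\leqslant e^{-1/(2A)}$, we obtain
\[
\Var g_0\leqslant e^{-1/(4A)}\Var g+5N\tau+e^{-Q}.
\]

\emph{Step 5: Iteration.} Let $|g|\leqslant1$ and $G(z)=\E[g(Z_n)\mid Z_1=z]$, still given the $\omega$'s. The $n-1$ steps contain at least $T/4$ blocks. Apply the last inequality to each block, subtracting the mean each time, and then average over the $\omega$'s:
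\[
\E\Var G\leqslant e^{-T/(16A)}+n(5N\E\tau+e^{-Q})\leqslant h^{-8}e^{-Q}.
\]
The state $Z_1$ is independent of these $\omega$'s. By Step 1,
\[
|\E g(Z_n)-\pl P^{n-1}(g)|\leqslant\beta h^{-4}e^{-Q/2}+2h^{40}\leqslant h^{30}.\qedhere
\]
\end{proof}

\subsection{Local error estimates and bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}(a)]
\emph{Step 1: Modified energies.} Resonance means $\theta=\pi/k$. Define two norms on $\R^2$, whose unit balls are regular $2k$-gons, by
\[
\mathsf N_i(t_1,t_2)=\max_{j\in\mathbb Z}\Big(t_1\cos\big((j+\tfrac i2)\theta\big)+t_2\sin\big((j+\tfrac i2)\theta\big)\Big),\qquad i=0,1 .
\]
Both are even in each variable and lie between $\mathsf c|\cdot|$ and $|\cdot|$. The rotation by $\theta/2$ is an isometry from $\mathsf N_0$ to $\mathsf N_1$. Since $\tan(\theta/2)=s/(\mathsf c\lambda)$,
\begin{equation}\label{eq:flat}
\mathsf N_0\big(t,l/(\mathsf c\lambda)\big)=|t|\qquad\text{if }|l|\leqslant s|t| .
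\end{equation}
For a state $(q,v)$, with $v_\n=\ip{\n(q)}v$, put
\[
S_0=\mathsf N_0\Big(v_\n,\frac{\varrho(q)}{\mathsf c\lambda}\Big),\qquad S_1=\mathsf N_1\Big(\frac{v_\n}{\mathsf c},\frac{\varrho(q)}\lambda\Big),\qquad H_i=f(q)+\frac{|v|^2-v_\n^2+S_i^2}2 .
\]
Let $\mu_i$ be the measure with density $e^{-H_i}/\int e^{-H}$. It is invariant under $\mathcal R$ and agrees with $\pl$ on $\{q\in\K\}$. Since $S_i^2\geqslant\frac12(v_\n^2+\varrho^2/\lambda^2)$, Lemma~\ref{lem:geo}(i) gives
\begin{equation}\label{eq:mui}
\int_{q\notin\K}(1+[z])^2d\mu_i\lesssim\lambda,\qquad\|\mu_i-\pl\|_1\lesssim\lambda,\qquad\mu_i([z]>T/2)\leqslant h^2 .
\end{equation}
We show that $\|\mu_0P-\mu_0\|_1\lesssim h\lambda$.

\emph{Step 2: The half steps.} Let $\Phi=\A_s\B_s$ with the exact gradient, and let $z=(y,v)$ have size at most $T$. Put $x=y+sv$ and $u=v-s\nabla\ell(x)$. For $q\in\{x,y\}$, let
\[
l_q=\ip{\n(q)}{y-\proj q},\qquad t_q=\ip{\n(q)}v,\qquad E_q=\tfrac12\mathsf N_0\big(t_q,(l_q)_+/(\mathsf c\lambda)\big)^2-\tfrac12t_q^2 .
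\]
Then $H_0(y,v)=f(y)+\frac12|v|^2+E_y$. We claim that
\[
H_1(x,u)=f(x)+\tfrac12|v|^2+E_x .
\]
This is clear for $x\in\K$. Otherwise $\varrho(x)=l_x+st_x$ and $\ip{\n(x)}u=t_x-s\varrho(x)/\lambda^2$. So \eqref{eq:rot} gives $S_1(x,u)=\mathsf N_0(t_x,l_x/(\mathsf c\lambda))$. If $l_x<0$, then $|l_x|\leqslant s|t_x|$, and \eqref{eq:flat} lets us replace $l_x$ by $0$. The claim follows.

If the segment from $y$ to $x$ meets $\K$, then $l_q\leqslant s|t_q|$, because $\ip{\n(q)}{\cdot-\proj q}\leqslant0$ on $\K$. In that case $E_x=E_y=0$ by \eqref{eq:flat}. If it misses $\K$, then $t_x-t_y=\kappa(z)$ and $l_y-l_x=D(y,x)\in[0,s\kappa(z)]$. In both cases $|E_x-E_y|\lesssim\kappa^{\rm out}(z)$.

Next, $\Phi z=(x,u-s\nabla f(x))$. The quantity $f(x)-f(y)+H_1(\Phi z)-H_1(x,u)$ is always $O(h)$. For $x\in\K$ the first order terms cancel and it is $O(h^2)$. Hence
\[
|H_1(\Phi z)-H_0(z)|\lesssim\kappa^{\rm out}(z)+h\mathbf 1\{x\notin\K\}+h^2 .
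\]
On $\{[z]\leqslant T\}$, each of $H_0$, $H_1\circ\Phi$ and $H\circ\Phi$ differs from $H$ by $O(\delta)$. In particular $\pl([z]\leqslant T,\,x\notin\K)\leqslant2\nl(\K^c)\lesssim\lambda$. With Lemma~\ref{lem:geo}(ii), we get
\[
\int_{[z]\leqslant T}\big|e^{-H_1\circ\Phi}-e^{-H_0}\big|\lesssim h\lambda\int e^{-H}.
\]
The map $\Phi^{-1}$ sends $\{[z]\leqslant T/2\}$ into $\{[z]\leqslant T\}$, so \eqref{eq:mui} controls the remaining region. As $\Phi$ preserves volume, $\|\Phi_\#\mu_0-\mu_1\|_1\lesssim h\lambda$. The other half step is $\Phi'=\B_s\A_s=\mathcal R\Phi^{-1}\mathcal R$. By invariance under $\mathcal R$, also $\|\Phi'_\#\mu_1-\mu_0\|_1\lesssim h\lambda$.

\emph{Step 3: The $\OU$ substeps.} For $q\in\K$ the velocity is standard Gaussian under $\mu_i$. For $q\notin\K$ its tangential part is standard Gaussian, and its normal part has the factor $\varphi(t)=e^{-S(t)^2/2}$. Here $S$ is positive, convex and $\sqrt2$-Lipschitz, and $|t|\leqslant\sqrt2S$. As measures,
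\[
\varphi''+(t\varphi)'=\big((S^2-1)S'^2-SS''+1-tSS'\big)\varphi\leqslant(4S^2+1)\varphi .
\]
The left side has total mass zero, so its norm is at most $2\int(4S^2+1)\varphi$. It is the adjoint Ornstein--Uhlenbeck generator applied to $\varphi$, and the semigroup contracts $\|\cdot\|_1$. Integrating over $q$ with \eqref{eq:mui} gives $\|\mu_i\OU_h-\mu_i\|_1\lesssim h\lambda$.

\emph{Step 4: Gradient noise.} Let $\mathbf e=\mathcal G(q,\omega)-\nabla f(q)$, which is centred and satisfies $|\mathbf e|\leqslant2L(1+|q|)$. A step consists of $\Phi$, then $\OU_b$, then the velocity shift by $-s(1+e^{-b})\mathbf e$, then $\Phi'$, then $\OU_a$. On $\{q\in\K\}$, a second order expansion of the Gaussian density shows that the averaged shift changes $\mu_1$ by $O(h^2)$. On $\{q\notin\K\}$, it changes $\mu_1$ by at most $h\int_{q\notin\K}2L(1+|q|)|\nabla_vH_1|\,d\mu_1\lesssim h\lambda$.

Adding the five errors gives $\|\mu_0P-\mu_0\|_1\lesssim h\lambda$. Therefore
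\[
\|\pl P^{n-1}-\pl\|_1\leqslant2\|\pl-\mu_0\|_1+n\|\mu_0P-\mu_0\|_1\lesssim\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}(b)]
Apply \eqref{eq:crooks} to the run of $n-1$ steps, averaged over the $\omega$'s. It shows that $\pl P^{n-1}$ is $\Gamma_0\pl$ plus a nonnegative measure of mass $\mathbb P(|W|>1)\leqslant e^{-T}$, where
\[
\Gamma_0(\mathcal Rz)=\E\big[e^{-\hat W}\mathbf 1\{|\hat W|\leqslant1\}\,\big|\,\hat Z_0=z\big]\leqslant e .
\]
Let $\mathcal E,\mathcal M,\mathcal C$ be given by Lemma~\ref{lem:work} for the reversed run, and put
\[
\Xi=e^{-\hat W}\mathbf 1\{|\hat W|\leqslant1\}-1+\mathcal M .
\]
Then $\Gamma_0(\mathcal R\hat Z_0)-1=\E[\Xi\mid\hat Z_0]$. We have $|\Xi|\lesssim1$ always, and on $\mathcal E$
\[
|\Xi|\leqslant|\hat W-\mathcal M|+\hat W^2\lesssim h+\delta^2+\delta\,\mathcal C .
\]
On $\mathcal E$, all sizes are at most some $V\lesssim1$ and all partial works are at most $1$. Applying \eqref{eq:crooks} to each initial segment, and then Lemma~\ref{lem:geo}(ii),
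\[
\E[\mathcal C\mathbf 1_{\mathcal E}]\leqslant2ne\int_{[z]\leqslant V}\kappa^{\rm out}d\pl\lesssim\lambda .
\]
Since $\mathcal C\lesssim1$ on $\mathcal E$, also $\E[\mathcal C^2\mathbf 1_{\mathcal E}]\lesssim\lambda$. Hence
\[
\|\Gamma_0-1\|_{L^2(\pl)}\leqslant(\E\,\Xi^2)^{1/2}\lesssim h+\delta^2+\delta\sqrt\lambda+e^{-T/2}\lesssim\delta^2+\delta\sqrt\lambda .
\]
Take $\Gamma=\Gamma_0/\pl(\Gamma_0)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first need a crude moment bound. The force differs from the harmonic force $x/\lambda^2$ by at most $R/\lambda^2+L+L|x|$. Let $\mathsf n$ be the Euclidean norm of the state in the coordinates of \eqref{eq:rot}. Harmonic half steps preserve $\mathsf n$. The rest of a kick increases it by at most $h(R/\lambda^2+L+L\lambda\mathsf n)$, and an $\OU_h$ substep by at most $2\sqrt h|\xi|$. Since $L\lambda T\leqslant1$ and $|\vartheta_n|\leqslant\lambda\mathsf n$, Minkowski's and Gronwall's inequalities give $(\E|\vartheta_n|^4)^{1/4}\lesssim1/h$. In particular $\E|\vartheta_n|^4\leqslant h^{-8}$.

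Let $\mu=\mathsf o_\#(\Gamma\pl)$, whose fourth moment is $O(1)$. Propositions~\ref{prop:mix} and \ref{prop:bias}(b) give $\|\nu_n-\mu\|_1\leqslant2h^{30}$. A maximal coupling and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:tail}
\W_2(\nu_n,\mu)^2\leqslant2\int|x|^2\,d|\nu_n-\mu|\leqslant2(2h^{30})^{1/2}(2h^{-8})^{1/2}\leqslant h^2 .
\end{equation}

(a) By Lemma~\ref{lem:geo}(i), $\|\mathsf o_\#\pl-\nl\|_1\leqslant s\sqrt p\,\nl(|\nabla U|)\lesssim h$. With Propositions~\ref{prop:approx}, \ref{prop:mix} and \ref{prop:bias}(a), this gives $\|\nu_n-\nu\|_1\lesssim\lambda$, and so $\|\mu-\nu\|_1\lesssim\lambda$. A maximal coupling gives
\[
\W_1(\mu,\nu)\leqslant\int|x|\,d|\mu-\nu|\leqslant R\|\mu-\nu\|_1+\mu(\varrho)\lesssim\lambda,
\]
because $\mu(\varrho)\leqslant3\pl(\varrho+s|v|)\lesssim\lambda$. Combine this with \eqref{eq:tail}.

(b) Let $\mu'$ be the position marginal of $\Gamma\pl$. Then $\W_2(\mu,\mu')\leqslant s\sqrt{3p}$. By \eqref{eq:peyre}, the Poincar\'e inequality and Proposition~\ref{prop:bias}(b),
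\[
\W_2(\mu',\nl)\lesssim\|\Gamma-1\|_{L^2(\pl)}\lesssim\delta^2+\delta\sqrt\lambda\lesssim\delta^2+\lambda .
\]
Add \eqref{eq:tail} and Proposition~\ref{prop:approx}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both cases $\log(1/h)\leqslant2\log(1/\eps)+10C_\star\log T_0$. So $\Lambda^{C_\star}\leqslant T_0\leqslant T$ when $C'$ is large. Also $\lambda+\delta\leqslant5T_0^{-3C_\star}\leqslant T^{-C_\star}$, so \eqref{eq:standing} holds. In case (b), $\delta^2=\lambda$. Theorem~\ref{thm:main} bounds each error by $2T_0^{2C_\star}\lambda\leqslant\eps$, and $n=\lceil T_0/h\rceil$ has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The coordinates evolve independently, so we may take $p=1$. We may also assume $\TV(\nu_n,\nu)\leqslant1/4$. Put $\eta=e^{-\gamma h}$. Without the penalty, both schemes reduce to the free chain
\[
v_{j+1}=\eta v_j+\sqrt{1-\eta^2}\,\xi_{j+1},\qquad S_j=s\sum_{i<j}(v_i+v_{i+1}).
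\]
Let $\varsigma^2=\Var S_n$. The positions at half steps are partial sums of centred Gaussian variables with nonnegative covariances. Their increments are therefore dominated, in mean square, by those of a Brownian motion evaluated at their variances. The Sudakov--Fernique inequality bounds the expected maximum of their absolute values up to step $n$ by $2\varsigma$. The true chain agrees with the free chain until it leaves $\K$. Hence $1/4\leqslant\mathbb P(|\vartheta_n|>1/2)\leqslant4\varsigma$.

Let $m=2048n$. By stationarity of $(v_j)$ and positivity of the covariances, $\Var S_m\geqslant2048\varsigma^2\geqslant8$. Also $\operatorname{Cov}(S_m,v_0)\leqslant s\coth(\gamma s)\leqslant s+1/\gamma\leqslant2$. So from any state, the free displacement over $m$ iterations is Gaussian with variance at least $4$, and the free chain ends in $\K$ with probability at most $1/2$. Consequently, with probability at least $1/2$, either $\vartheta_{n+m}$ or one of the kick positions in iterations $n+1,\dots,n+m$ lies outside $\K$.

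For CBAOAB the kick positions are the iterates. For CABOBA they are $x_j=\vartheta_j+sv_j$. If $\vartheta_j\in\K$ and $x_j>1$, then $v_j>0$, and $\vartheta_{j+1}$ is conditionally Gaussian with mean
\[
x_j+s\eta v_j-s^2(1+\eta)(x_j-1)/\lambda^2>1 .
\]
The case $x_j<-1$ is symmetric. So $\mathbb P(x_j\notin\K)\leqslant\nu_j(\K^c)+2\nu_{j+1}(\K^c)$. Since $\nu_j(\K^c)\leqslant\TV(\nu_j,\nu)$, a union bound gives, for both schemes,
\[
\tfrac12\leqslant3(m+1)\max_{n\leqslant j\leqslant n+m}\TV(\nu_j,\nu).\qedhere
\]
\end{proof}

\end{document}
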